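# Reducing Sensitive Privacy to Differential Privacy with Public Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensitive privacy (SP) gives the normal records of a database the guarantee of differential privacy (DP) while allowing outliers to be identified. Since the data decide who is normal, SP mechanisms have mostly been designed one query at a time. We prove that SP, with an additive error $\delta$, has a normal form: one fixed mechanism publishes the outliers, and an ordinary DP mechanism is run on the remaining records. Every mechanism of this form is SP. Conversely, every mechanism that is SP under somewhat stronger parameters can be simulated in this form. For distance-based outliers in any metric space, the two sets of parameters differ by a factor of 2 in the radius and by a margin in the count. The margin does not depend on the dimension, the domain, the database size or the anomaly threshold. We also find two sharp transitions. With a radius factor below 2, even isolated records cannot be published. For factors in $[2,3)$ the optimal margin is $1/\varepsilon^2$, and at 3 it falls to $1/\varepsilon$, up to powers of $\log(1/\delta)$.

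**Index Terms**—sensitive privacy, differential privacy, outlier analysis, normal form, fingerprinting

## 1 Introduction

An analyst who looks for fraud or disease wants to see the unusual records and learn aggregate facts about the others. Differential privacy [3] supports the second goal and forbids the first. Asif, Vaidya and Papakonstantinou [1], [2] introduced sensitive privacy to allow both. It imposes the DP constraint only on records that are normal, or would become normal after $k$ changes to the database.

Their theory gives Pareto optimal mechanisms for deciding whether one specified record is an outlier. Much less is known about other tasks. Their lookahead mechanism answers arbitrary queries when records are compared by equality, but they prove that it fails in general for a positive comparison radius. They also aim to port existing privacy tools to SP. So far, porting a DP mechanism has meant running it unchanged, which gains nothing from the weaker definition.

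This leads to our question: *what can be computed under sensitive privacy, and how much of it is differential privacy in another form?*

The natural guess is that SP amounts to publishing the outliers and applying DP to the rest. There is an obstacle in each direction. The list of outliers depends on the normal records, and one normal record can affect the status of arbitrarily many others. Also, an SP mechanism is unconstrained on many pairs of adjacent databases, so fixing the outliers does not make it DP.

We show that the guess is correct after a controlled change of parameters. Our contributions are the following.

- We give a normal form for SP. A single *screen* publishes outliers, after which every DP mechanism can be used and every SP mechanism with stronger parameters can be simulated (Theorem 1).
- For every anomaly model, we convert SP mechanisms with lookahead $k$ of order $\log(1/\delta)/\varepsilon$ into DP mechanisms that take the outliers as public input. Only constant factors are lost (Theorem 2).
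- We construct dimension-free screens for all local anomaly models. For distance-based outliers they run in polynomial time and lose only a factor of 2 in the radius (Theorems 3 and 4).
- We prove that no screen achieves a smaller factor in all metric spaces, and that the optimal margin changes order at factor 3 (Theorem 5).

## 2 Related Work

The closest work is [1], [2]. Those papers define SP, prove composition and post-processing, and construct mechanisms for single identification queries. Several queries are handled by composition, whose cost grows with the number of queried values that one record can influence. Our screens for local models have no such cost.

Protected privacy [5] and one-sided privacy [6] exempt a set of individuals that is specified independently of the other records. Anomaly-restricted privacy [7] assumes a single outlier. Okada et al. [8] release counts of outliers under DP, without their identities. Haney et al. [9] reduce certain data-independent Blowfish policies to DP by transforming the workload. None of these results describes the mechanisms allowed by a data-dependent policy.

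Several tools turn restricted privacy into full privacy. Borgs et al. [10] extend pure DP mechanisms from a subset of the databases, but they need a bound for all pairs in that subset, which SP does not supply. Our Theorem 2 combines propose-test-release [11], the score function of Brown, Hopkins and Smith [12], and the random filter of FriendlyCore [13]. What we add is that the lookahead in SP makes these tools apply to every anomaly model.

One could build a screen by privately estimating all neighbor counts. Private near neighbor counting [14], [15] does this in Euclidean space with a relaxed radius and an error polynomial in the database size, and [14] also proves a lower bound in $\ell_\infty$. PREM [16] keeps the exact radius. It has a multiplicative error and an additive error polylogarithmic in the domain size, hence polynomial in the dimension. Our margin is purely additive and depends only on $\varepsilon$ and $\delta$.

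Our screens use the between-thresholds test [17]. Cohen and Lyu [18] showed that only its middle outcome needs to be charged, even with independent noise. Charging each record only for the tests it affects appears in [19], [20]. Lemma 2 is a version of these ideas with varying noise, and the factor 3 comes from the ball-expansion argument familiar from clustering [21]. The new ingredients are the rules that limit the charges, particularly at factor 2. Our lower bounds use fingerprinting [22]–[24], with a new two-level construction for the transition at 3.

## 3 Preliminaries

Throughout, $0<\varepsilon\le 1/2$, $0<\delta\le 1/100$, and $k\ge1$ is an integer. We set
$$\Lambda=\ln(3/\delta),\qquad w=\lceil 4\Lambda/\varepsilon\rceil+2.$$

### Databases

Let $\mathcal X$ be a finite set of values. A database is a histogram $x\in\mathbb N^{\mathcal X}$. We write $i\in x$ if $x_i\ge1$, and $\mathbf e^i$ for the database with one record, of value $i$. When $\mathcal X$ has a metric $d$, let $B_x(i,r)=\sum_{h:d(i,h)\le r}x_h$.

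### Anomalies

Following [1], a *normality property* is a predicate $p(i,x)$ that can hold only when $i\in x$. A value $i\in x$ is *normal* if $p(i,x)=1$ and *anomalous* otherwise. We assume that every value is normal in some database. The *outlyingness* of $i$ is
$$\omega_p(i,x)=\min\{\|x-y\|_1:p(i,y)=1\}.$$
We drop $p$ when it is clear. By the triangle inequality,
$$|\omega(i,x)-\omega(i,y)|\le\|x-y\|_1.\tag{1}$$
The value $i$ is *$k$-sensitive* for $x$ if $\omega(i,x)\le k$.

We call $p$ *$r$-local* if $p(i,x)$ depends only on the coordinates $x_h$ with $d(i,h)\le r$. The same is then true of $\omega(i,x)$.

The main example is the $(\beta,r)$-anomaly model [4]. Its property $p_{[\beta,r]}$ holds when $i\in x$ and $B_x(i,r)>\beta$. For $i\in x$,
$$\omega(i,x)=\max\{0,\ \beta+1-B_x(i,r)\}.\tag{2}$$

### Privacy

Write $U\approx_{\varepsilon,\delta}U'$ if $\mathrm P(U\in R)\le e^\varepsilon\mathrm P(U'\in R)+\delta$ for every event $R$, and likewise with $U$ and $U'$ exchanged. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $M(x)\approx_{\varepsilon,\delta}M(x+\mathbf e^j)$ for all $x$ and $j$.

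**Definition 1** (sensitive privacy). *The pair $\{x,x+\mathbf e^j\}$ is an* edge *if $j$ is $k$-sensitive for at least one of the two databases. A mechanism $M$ is $(\varepsilon,\delta,k)$-SP for $p$ if $M(x)\approx_{\varepsilon,\delta}M(y)$ for every edge $\{x,y\}$.*

Setting $\delta=0$ gives the definition in [1]. Increasing the *lookahead* $k$ strengthens the guarantee. For $p_{[\beta,r]}$ we put $\tau=\beta-k$ and assume $\tau\ge1$. Then $\{x,x+\mathbf e^j\}$ is an edge exactly when $B_x(j,r)\ge\tau$.

## 4 A Normal Form for Sensitive Privacy

**Definition 2** (screen). *A* screen *is a mechanism $S$ that outputs a database with $S(x)_i\in\{0,x_i\}$ for all $i$. It* publishes *$i$ if $i\in S(x)$. It* covers *a property $p'$ at depth $K$ if, for every $x$, with probability at least $1-\delta\|x\|_1$ it publishes all $i\in x$ with $\omega_{p'}(i,x)>K$.*

**Definition 3** (split mechanism). *Let $S$ be a screen and let $(N_a)$ be a family of mechanisms indexed by databases. Their* split mechanism *draws $a=S(x)$ and returns $N_a(x-a)$.*

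The dependence of $N_a$ on the published records $a$ is unrestricted.

For an $r$-local property $p$, define its *dilation* $p^+$ as follows: $p^+(i,x)=1$ if $i\in x$ and some value within distance $2r$ of $i$ is 1-sensitive for $x$ under $p$.

**Theorem 1** (normal form). *In each row below there are an integer margin $\Delta$ of the stated order and an $(\varepsilon,\delta,k)$-SP screen $S$ for $p$ that covers $p'$ at depth $k+\Delta$. The implied constants are absolute.*

| | $p$ | $p'$ | $\Delta$ |
|---|---|---|---|
| 1 | any property with at most $m$ anomalous values per database | $p$ | $O(\sqrt m\,\ln(m/\delta)/\varepsilon)$ |
| 2 | any $r$-local property | $p^+$ | $O(\Lambda^2/\varepsilon)$ |
| 3 | $p_{[\beta,r]}$, any metric | $p_{[\beta,3r]}$ | $O(\Lambda^2/\varepsilon)$ |
| 4 | $p_{[\beta,r]}$, any metric | $p_{[\beta,2r]}$ | $O(\Lambda^3/\varepsilon^2)$ |

*This screen has two properties.*

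*(a) Its split mechanism with any family of $(\varepsilon',\delta')$-DP mechanisms is $(\varepsilon+\varepsilon',\delta+\delta',k)$-SP for $p$.*

*(b) Let $M$ be any $(\varepsilon,\delta,k+\Delta+4w)$-SP mechanism for $p'$. There is a family of $(5\varepsilon,25\delta)$-DP mechanisms, each calling $M$ at most once, whose split mechanism is within total variation distance $\delta\|x\|_1$ of $M(x)$ for every $x$.*

We prove (a) below, (b) in Section 5, and the existence of the screens in Section 6. Given access to $d$ and $\omega$, all our constructions take time polynomial in the number of records, apart from the call to $M$. In rows 3 and 4, $\omega$ is the count (2).

Part (a) gives a replacement for the lookahead mechanism at every radius. Publish $a$ together with a Laplace-perturbed histogram of $x-a$, and evaluate any number of queries on the result. Part (b) says that, up to the change in parameters, one never needs to design an SP mechanism in any other way.

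Screens need $\delta>0$. When $\delta=0$, two databases joined by a path of edges have the same possible outputs [1, Lemma 2]. A value with $x_i=1$ could then never be published if $x$ is connected to $x-\mathbf e^i$. Part (b) does apply to mechanisms with $\delta=0$.

**Lemma 1.** *Part (a) holds for every $(\varepsilon,\delta,k)$-SP screen.*

*Proof.* Fix an edge $\{x,y\}$ and an event $R$. Let $f_x(a)=\mathrm P(N_a((x-a)_+)\in R)$, where the positive part is taken coordinatewise. The databases $(x-a)_+$ and $(y-a)_+$ differ in at most one record. Hence $f_x\le g+\delta'$, where $g=\min\{1,e^{\varepsilon'}f_y\}$. Since $0\le g\le1$,
$$\mathrm E f_x(S(x))\le e^\varepsilon\,\mathrm E g(S(y))+\delta+\delta'\le e^{\varepsilon+\varepsilon'}\mathrm E f_y(S(y))+\delta+\delta'.\qquad\square$$

## 5 Simulating SP Mechanisms with DP Mechanisms

For fixed $a$, the map $z\mapsto M(a+z)$ need not be DP, because $z$ may contain further outliers. We test privately that it contains few of them, and then remove them gradually.

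**Theorem 2.** *Let $p$ be any normality property, let $K\ge0$ be an integer, and let $M$ be $(\varepsilon,\delta,K+4w)$-SP for $p$. For every database $a$, Construction 1 gives a $(5\varepsilon,25\delta)$-DP mechanism $N_a$. If $\omega(i,a+z)\le K$ for all $i\in z$, then $N_a(z)$ has exactly the distribution of $M(a+z)$.*

Put $\ell=w-2$ and $\tilde\varphi(s)=1/(1+e^{\varepsilon(2s-\ell)/4})$. Let $\varphi(0)=1$, let $\varphi(s)=0$ for $s>\ell$, and let $\varphi(s)=\tilde\varphi(s)$ otherwise.

**Construction 1.** $N_a$

1. On input $z$, let $n_t(z)$ be the number of records $i$ of $z$, counted with multiplicity, that have $\omega(i,a+z)>K+t$. Compute $s(z)=\min_{t\in\mathbb N}(t+n_t(z))$.
2. With probability $1-\varphi(s(z))$, return $\perp$.
3. Keep each record of $z$ independently. A record of value $i$ is kept with probability $(K+2w-\omega(i,a+z))/w$, clipped to $[0,1]$.
4. Return $M(a+y)$, where $y$ consists of the kept records.

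*Proof of Theorem 2.* If all records of $z$ have outlyingness at most $K$, then $s(z)=0$ and every record is kept. This gives the last assertion. For privacy, fix $z$ and $z'=z+\mathbf e^j$.

*The test.* By (1), $n_{t+1}(z')\le n_t(z)+1$, and the same holds with $z$ and $z'$ exchanged. Thus $|s(z)-s(z')|\le2$. Such a change multiplies $\tilde\varphi$ and $1-\tilde\varphi$ by at most $e^\varepsilon$. Also $|\varphi-\tilde\varphi|\le e^{-\varepsilon\ell/4}\le\delta/3$. Hence the decisions in Step 2 are $(\varepsilon,\delta)$-close. If either score exceeds $w$, both runs return $\perp$. So assume that both are at most $w$.

*The filter.* Index the two vectors of keeping probabilities, $\kappa$ and $\kappa'$, by the records of $z'$, with $\kappa=0$ at the new record. Since $n_w(z),n_w(z')\le w$, at most $2w$ old records have probability below 1 in either vector. Call these records and the new one *exceptional*. On each old record, $\kappa$ and $\kappa'$ differ by at most $1/w$. Therefore $\|\kappa-\kappa'\|_1\le3$.

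Change $\kappa$ into $\kappa'$ one coordinate at a time. Consider a step that changes the probability of a record of value $i$ by $\gamma>0$. This record is exceptional. One of its two probabilities is positive, so its outlyingness is at most $K+2w-1$ in $a+z$ or in $a+z'$.

Let $y$ be any possible set of other kept records. It differs from each of $z$ and $z'$ only in exceptional records, of which there are at most $2w+1$. By (1), $\omega(i,a+y)\le K+4w$. Hence
$$M(a+y)\approx_{\varepsilon,\delta}M(a+y+\mathbf e^i).$$

Fix an output event. Let $P_1$ and $P_0$ be its probabilities when this record is kept and dropped, averaged over $y$. Then
$$|P_1-P_0|\le(e^\varepsilon-1)\min\{P_0,P_1\}+\delta\le\tfrac43\varepsilon\min\{P_0,P_1\}+\delta.$$
So the step takes the probability $P$ of the event to at most $(1+\frac43\varepsilon\gamma)P+\gamma\delta$. The values of $\gamma$ sum to at most 3, so all the steps together take $P$ to at most $e^{4\varepsilon}(P+3\delta)\le e^{4\varepsilon}P+23\delta$. The reverse direction is identical. Composing with Step 2 completes the proof. $\square$

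*Proof of Theorem 1(b).* Apply Theorem 2 to $p'$ with $K=k+\Delta$. With probability at least $1-\delta\|x\|_1$, the output $a=S(x)$ leaves only records with $\omega_{p'}(i,x)\le K$ in $x-a$. For each such $a$, the distribution of $N_a(x-a)$ is that of $M(x)$. $\square$

Taking $a=0$ and $K=0$ gives the following.

**Corollary 1.** *If $k\ge4w$, every $(\varepsilon,\delta,k)$-SP mechanism agrees with a single $(5\varepsilon,25\delta)$-DP mechanism on all databases without anomalies.*

Thus DP lower bounds whose hard instances have no anomalies carry over to SP with this lookahead.

The lookahead has the right order when $\delta\le\varepsilon^2$. For $p_{[k+1,0]}$, returning the support of $x$ is $(0,0,k)$-SP. It distinguishes the empty database from $(k+2)\mathbf e^i$ with certainty, and neither has an anomaly. By group privacy, an $(\varepsilon,\delta)$-DP mechanism can do this only if $k+2\ge\ln(\varepsilon/\delta)/\varepsilon$.

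## 6 Screen Construction

### 6.1 Arbitrary anomaly models

When anomalies are few, independent noise suffices. We use the Gaussian mechanism [25, Theorem A.1]: adding $N(0,\sigma^2)$ noise to each coordinate of a vector with $\ell_2$-sensitivity $D$ is $(\varepsilon,\delta')$-DP if $\sigma>D\sqrt{2\ln(1.25/\delta')}/\varepsilon$.

**Claim 1.** *The screen in row 1 of Theorem 1 exists.*

*Proof.* Let $\sigma=2\sqrt{m\Lambda}/\varepsilon$ and $W=\sigma\sqrt{2\ln(12m/\delta)}$. Draw independent $Y_i\sim N(0,\sigma^2)$, so that $\mathrm P(Y_i\ge W)\le\delta/(12m)$. Publish each anomalous $i\in x$ with $\omega(i,x)+Y_i>k+1+W$. By a union bound, this covers $p$ at depth $k+1+\lceil2W\rceil$.

Fix an edge $\{x,y\}$ that differs at $j$. Let $I$ be the set of values other than $j$ that are anomalous in $x$ or $y$, so $|I|\le2m$. Suppose that we test exactly the members of $I$ on both inputs. By (1) and the Gaussian mechanism, the outputs are $(\varepsilon,\delta/2)$-close.

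On either input, this modification matters only if $Y_i>W$ for $i=j$ or for one of the at most $m$ normal members of $I$. Here we used $\omega(j,\cdot)\le k+1$. That event has probability at most $\delta/6$, and $\delta/2+(1+e^\varepsilon)\delta/6\le\delta$. $\square$

### 6.2 Scans

To remove the dependence on $m$, we test the values in sequence and keep track of borderline outcomes.

**Construction 2.** Scan

Visit the values $i\in\mathcal X$ in a fixed order.

1. Using only $i$ and the earlier outcomes, either *skip* $i$ or choose a width $W_i>0$.
2. If $i$ is skipped or $i\notin x$, its outcome is *hide*.
3. Otherwise draw a standard Laplace variable $Y_i$ and compute
$$V_i=\frac{3\Lambda}{W_i}\big(\omega(i,x)-k-1\big)+Y_i.$$
The outcome is *hide* if $V_i<\Lambda$, *mark* if $\Lambda\le V_i<\Lambda+1$, and *clear* otherwise.

Publish all marked and cleared values.

We call a marked value a *mark*. Our rules for Step 1 look only at earlier marks, so absent values need not be visited.

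Call a test *typical* if $|Y_i|<\Lambda$. This has probability $1-\delta/3$. A typical test hides $i$ when $\omega(i,x)\le k+1$, and clears $i$ when $\omega(i,x)\ge k+1+W_i$. In particular, typical tests publish no normal record.

**Lemma 2.** *Let $p$ be $r$-local. Suppose that all widths are at least $120\Lambda^2/\varepsilon$. Suppose also that, for every sequence of outcomes consistent with Step 1 and every $j\in\mathcal X$,*
$$\sum_{\text{marks }h:\ d(h,j)\le r}W_h^{-2}\le\frac{\varepsilon^2}{7200\Lambda^3}.\tag{3}$$
*Then the scan is $(\varepsilon,\delta,k)$-SP for $p$.*

*Proof.* Fix an edge $\{x,y\}$ that differs at $j$. In both databases $\omega(j,\cdot)\le k+1$. Forcing the outcome at $j$ to be *hide* therefore changes each run with probability at most $e^{-\Lambda}/2$. Let $P$ and $Q$ be the laws of the outcome sequences of the two modified runs. In both runs the output is the same function of the outcome sequence.

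Given the earlier outcomes, the two runs can differ in law only at a tested value $i\ne j$ with $d(i,j)\le r$. Fix such a step, and let $P_o$ and $Q_o$ be the conditional probabilities of outcome $o$. Put
$$\eta_i=3\Lambda/W_i,\qquad\lambda=2\Lambda/\varepsilon,\qquad u_o=Q_o/P_o-1.$$
Then $\lambda\ge1$ and $\lambda\eta_i\le1/20$. The two centers of $V_i$ differ by at most $\eta_i$. So $P_o/Q_o\in[e^{-\eta_i},e^{\eta_i}]$ and $|u_o|\le2\eta_i$.

If the center under $P$ is at most $\Lambda+\frac12$, the interval $[\Lambda+\frac12,\Lambda+1]$ has mass $(e^{1/2}-1)P_{\rm clear}$. Hence $P_{\rm clear}\le2P_{\rm mark}$. Otherwise, by symmetry, $P_{\rm hide}\le2P_{\rm mark}$. In either case all outcomes but one, say $o^*$, have total probability at most $3P_{\rm mark}$. Since $\sum_oP_ou_o=0$, we get $|P_{o^*}u_{o^*}|\le6\eta_iP_{\rm mark}$. Therefore
$$\sum_oP_ou_o^2\le24\eta_i^2P_{\rm mark}.$$

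For $\lambda|u|\le1/10$, Taylor's theorem gives $(1+u)^{-\lambda}\le1-\lambda u+2\lambda^2u^2$. Thus
$$\sum_oP_o(P_o/Q_o)^\lambda\le1+48\lambda^2\eta_i^2P_{\rm mark}.$$
The *mark* term on the left is at least $P_{\rm mark}/2$. Multiplying it by $e^{-200\lambda^2\eta_i^2}\le1-100\lambda^2\eta_i^2$ lowers the sum by at least $50\lambda^2\eta_i^2P_{\rm mark}$, which brings it to at most 1. Iterating over the steps gives
$$\mathrm E_P\Big[(P/Q)^\lambda\exp\Big(-200\lambda^2\sum_{\text{marks }h:\ d(h,j)\le r}\eta_h^2\Big)\Big]\le1.$$

By (3), the inner sum is at most $\varepsilon^2/(800\Lambda)$. Hence $\mathrm E_P[(P/Q)^\lambda]\le e^\Lambda$. By Markov's inequality, $P/Q>e^\varepsilon$ has probability at most $e^{\Lambda-\lambda\varepsilon}=e^{-\Lambda}$ under $P$. The same holds with the runs exchanged. Undoing the modification at $j$ gives a total additive error of at most $e^{-\Lambda}+(1+e^\varepsilon)e^{-\Lambda}/2\le\delta$. $\square$

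### 6.3 Local models and radius $3r$

**Rule A.** Use the width $\Delta=\lceil120\Lambda^2/\varepsilon\rceil$ for every test. Skip $i$ if an earlier mark lies within distance $2r$ of it.

**Theorem 3.** *The scan with Rule A is a screen as required in rows 2 and 3 of Theorem 1.*

*Proof.* Any two marks are more than $2r$ apart, so the sum in (3) has at most one term. Lemma 2 gives privacy.

Let $i\in x$, and suppose that the tests within distance $2r$ of $i$ are typical. Suppose that $i$ is not published. Then either $i$ was tested and not cleared, or some value within $2r$ of it was marked. In both cases there is an $h\in x$ with
$$d(i,h)\le2r\quad\text{and}\quad\omega_p(h,x)\le k+\Delta.$$

For row 2, choose $y$ with $p(h,y)=1$ and $\|x-y\|_1\le k+\Delta$. If $i\notin y$, add one copy of $i$, which moves $y$ closer to $x$. The resulting database contains $i$, and $h$ is 1-sensitive for it. So $\omega_{p^+}(i,x)\le k+\Delta$.

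For row 3, we have $B_x(i,3r)\ge B_x(h,r)$. By (2), $\omega_{p'}(i,x)\le k+\Delta$.

All tests are typical with probability at least $1-\delta\|x\|_1$, which gives coverage. $\square$

### 6.4 Radius $2r$

Now let $p=p_{[\beta,r]}$. By (2), we must publish every $i\in x$ with $B_x(i,2r)\le\tau-\Delta$.

A mark at distance between $r$ and $2r$ no longer justifies skipping $i$. It does, however, show that $B_x(i,r)$ is smaller than $B_x(i,2r)$, which leaves room for a wider test. We use this room, and skip only when the marks prove that $B_x(i,2r)$ is large.

**Rule B.** Set $\Delta=\lceil4\cdot10^5\Lambda^3/\varepsilon^2\rceil$. Let $A_i$ be the set of earlier marks $g$ with $r<d(g,i)\le2r$, and let $\alpha_i=|A_i|$. Skip $i$ if there is an earlier mark $h$ with $d(h,i)\le r$ and
$$\big|\{\text{marks }g\text{ earlier than }i:\ d(g,i)\le2r,\ d(g,h)>r\}\big|\ge\alpha_h/3.\tag{4}$$
Otherwise use the width $W_i=\Delta+\alpha_i/3$.

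The key fact is that marks with comparable $\alpha$ cannot form a triangle.

**Lemma 3.** *If $g,h,i$ are marks, visited in that order and pairwise within distance $r$, then $\alpha_h<\alpha_g/2$.*

*Proof.* Split $A_h$ according to distance from $g$. Fewer than $\alpha_g/3$ of its members are farther than $r$ from $g$, since otherwise $g$ would have caused $h$ to be skipped.

The other members are within $r$ of $g$, hence within $2r$ of $i$. They are also farther than $r$ from $h$. There are fewer than $\alpha_h/3$ of them, since otherwise $h$ would have caused $i$ to be skipped. Thus $\alpha_h<\alpha_g/3+\alpha_h/3$. $\square$

**Theorem 4.** *The scan with Rule B is a screen as required in row 4 of Theorem 1.*

*Proof. Privacy.* Fix $j$ and consider the marks within distance $r$ of it. They are pairwise within $2r$.

At most one of them has $\alpha=0$. Indeed, suppose that $h$ precedes $i$ and $\alpha_h=\alpha_i=0$. If $d(h,i)>r$, then $h\in A_i$. If $d(h,i)\le r$, then (4) holds and $i$ is skipped. Both are contradictions.

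For $T=1,2,4,\dots$, form a graph on those marks with $T\le\alpha<2T$, joining pairs within distance $r$. By Lemma 3 it has no triangle. Each vertex $i$ has at most $2T-1$ earlier non-neighbors, since they all belong to $A_i$. In particular, every independent set has at most $2T$ vertices.

The neighbors of the last vertex form an independent set, and it has at most $2T-1$ non-neighbors. So the graph has at most $4T$ vertices. The sum in (3) is therefore at most
$$\frac1{\Delta^2}+\sum_{T\le3\Delta}\frac{4T}{\Delta^2}+\sum_{T>3\Delta}\frac{36}T\le\frac{49}\Delta\le\frac{\varepsilon^2}{7200\Lambda^3},$$
where $T$ ranges over powers of two. Lemma 2 applies.

*Coverage.* Let $i\in x$ satisfy $B_x(i,2r)\le\tau-\Delta$, and suppose that the tests within distance $r$ of $i$ are typical.

Assume that a mark $h$ causes $i$ to be skipped. Since $h$ was not cleared, (2) gives $B_x(h,r)>\tau-\Delta-\alpha_h/3$. The marks counted in (4) are records of $x$ outside the $r$-ball of $h$. They and that ball both lie in the $2r$-ball of $i$. Hence $B_x(i,2r)>\tau-\Delta$, a contradiction.

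So $i$ is tested. Moreover,
$$B_x(i,r)\le B_x(i,2r)-\alpha_i\le\tau-W_i.$$
Thus $\omega(i,x)\ge k+1+W_i$, and $i$ is cleared. A union bound over all tests gives coverage. $\square$

This completes the proof of Theorem 1.

## 7 Limitations of Screens

Call a screen for $p_{[\beta,r]}$ *$(c,\Delta)$-accurate* if, for every $x$, each $i\in x$ with $B_x(i,cr)\le\tau-\Delta$ is published with probability at least $0.9$. We work under the condition
$$\delta\le\frac1{100(\tau+1)^{3/2}}.\tag{5}$$
In Theorems 3 and 4, publishing one such record required only that at most $\tau$ nearby tests be typical. Under (5), those screens are therefore $(3,\Delta)$-accurate and $(2,\Delta)$-accurate for their respective margins, whatever the database size.

**Theorem 5.** *Assume (5), and let $\Delta\ge1$ be an integer. In each of the following cases there is a finite metric space in which no $(\varepsilon,\delta,k)$-SP screen for $p_{[\beta,1]}$ is $(c,\Delta)$-accurate:*

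*(a) $c<2$ and $\Delta\le\tau-1$;*

*(b) $c<3$ and $\Delta\le\min\{\tau/2,\ 1/(2000\varepsilon^2)\}$;*

*(c) $c<4$ and $\Delta\le\min\{\tau-1,\ \ln(1/\delta)/(9\varepsilon)-2\}$.*

Case (a) rules out every margin for which accuracy is not vacuous. Once $\tau$ exceeds the margins in rows 4 and 3, cases (b) and (c) match those margins up to a factor $O(\Lambda^3)$ and $O(\Lambda)$, respectively.

### A fingerprinting lemma

We use a form of the standard correlation argument [22]–[24], and include its proof. Draw a *random $n\times m$ code* $u$ as follows. Independently for each column $t$, choose $\theta_t$ uniformly in $(0,\pi/2)$, and fill the column with independent bits of mean $\rho_t=\sin^2\theta_t$. For a randomized map $F$ into $[-1,1]^m$, define
$$\operatorname{gap}(F)=\frac1m\sum_t\Big(\mathrm E[F_t(u)\mid\text{column }t\text{ is all ones}]-\mathrm E[F_t(u)\mid\text{column }t\text{ is all zeros}]\Big).$$
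Let $u_{-s}$ denote $u$ with row $s$ deleted.

**Lemma 4.** *If $F(u)\approx_{\varepsilon,\delta}F(u_{-s})$ for all $u$ and $s$, then $|\operatorname{gap}(F)|\le2\pi n(\varepsilon/\sqrt m+\delta)$.*

*Proof.* Put $Z_{st}=(u_{st}-\rho_t)/\sqrt{\rho_t(1-\rho_t)}$ and $f_t(\theta)=\mathrm E[F_t\mid\theta_t=\theta]$. The function $f_t$ is a polynomial in $\sin^2\theta$. Its values at $\pi/2$ and $0$ are the two conditional expectations above. Differentiating the probability of each possible column gives
$$f_t'(\theta)=2\,\mathrm E\Big[F_t\sum_sZ_{st}\ \Big|\ \theta_t=\theta\Big].$$
Integrating over $\theta$ and summing over $t$,
$$m\operatorname{gap}(F)=\pi\sum_s\mathrm E\langle F(u),Z_s\rangle.$$

Fix $\theta$ and $u$. Applying the hypothesis to the positive and negative parts of the inner product gives
$$\big|\mathrm E\langle F(u),Z_s\rangle-\mathrm E\langle F(u_{-s}),Z_s\rangle\big|\le2\varepsilon\,\mathrm E|\langle F(u_{-s}),Z_s\rangle|+2\delta\|Z_s\|_1.$$
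Now average over $\theta$ and $u$. Given $\theta$, the coordinates of $Z_s$ are independent of one another and of $F(u_{-s})$, and they have mean 0 and variance 1. So $\langle F(u_{-s}),Z_s\rangle$ has mean 0 and second moment at most $m$, and $\mathrm E\|Z_s\|_1\le m$. Hence $|\mathrm E\langle F(u),Z_s\rangle|\le2\varepsilon\sqrt m+2\delta m$. $\square$

### Proof of Theorem 5

Suppose that such a screen exists. We repeatedly use one observation. If $x_i=1$ and $B_x(i,1)\ge\tau+1$, then $i$ is published with probability at most $\delta$. This is because $\{x-\mathbf e^i,x\}$ is an edge and an absent value is never published.

**Part (a).** Let $m=400(\tau+1)^2$. In $\ell_\infty^m$, take the cube $\{0,1\}^m$ together with the *probes* $2e_1,\dots,2e_m$, where $e_t$ is the $t$th unit vector. Cube points are pairwise within distance 1, and probes are pairwise at distance 2. Probe $t$ is at distance 1 from a cube point whose $t$th bit is 1, and at distance 2 from the other cube points.

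Place one record at each probe and one at each row of a random $(\tau+1)\times m$ code. Deleting a row is an edge. Let $F_t$ indicate that probe $t$ is not published.

If column $t$ is all ones, then $F_t=1$ with probability at least $1-\delta$. If it is all zeros, the probe is alone in its $c$-ball, so $F_t=1$ with probability at most $0.1$. Thus $\operatorname{gap}(F)\ge0.89$. Lemma 4 bounds the gap by $2\pi(\varepsilon/20+0.01)<0.23$, a contradiction.

**Part (b).** Here a direct attack fails. If a protected record is adjacent to a probe, its many neighbors lie within distance 2 of the probe, and the screen need not publish the probe. We therefore use a second code to decide which rows are protected. An accurate screen would have to leak that second code.

Let $m=\Delta$ and $G=10^4(\tau+1)^3$. Use the shortest-path metric of the following graph.

- The *switch* vertices $v\in\{0,1\}^G$ form a clique.
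- For each $g\in\{1,\dots,G\}$, gadget $g$ has probes $q_{g,1},\dots,q_{g,m}$. Each probe has its own pendant vertex.
- Gadget $g$ also has a *row* vertex $(g,b)$ for each $b\in\{0,1\}^m$. It is adjacent to $q_{g,t}$ when $b_t=1$, and to the switch $v$ when $v_g=1$.

Place one record at each probe and $\tau-2m$ records at each pendant vertex. For each $g$, draw a random $2m\times m$ code $u^g$ and place its rows at the row vertices of gadget $g$. Draw a random $(\tau+1)\times G$ *outer* code and place its rows at the switches. All these codes are independent.

Let $F^g\in\{0,1\}^m$ indicate the unpublished probes of gadget $g$. For $\sigma\in\{0,1\}$, condition on every entry of outer column $g$ being $\sigma$. Regard $F^g$ as a randomized function of $u^g$, with the other codes as internal randomness, and call its gap $\gamma_{g,\sigma}$.

If $\sigma=1$, every row vertex of the gadget is adjacent to $\tau+1$ switch records. Deleting a row of $u^g$ is then an edge, and Lemma 4 gives
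$$\gamma_{g,1}\le4\pi\varepsilon\sqrt m+4\pi m\delta\le0.36.$$

Now let $\sigma=0$. If column $t$ of $u^g$ is all ones, then $B_x(q_{g,t},1)=\tau+1$. If it is all zeros, the only occupied vertices at distance less than 3 from $q_{g,t}$ are its pendant vertex and the $m$ probes of the gadget. In that case $B_x(q_{g,t},c)\le\tau-m$. By the observation and by accuracy, $\gamma_{g,0}\ge0.89$.

This difference reveals the outer code. Define
$$H_g=\frac1m\sum_tF^g_t\cdot\big(\mathbf 1[\text{column }t\text{ of }u^g\text{ is all ones}]-\mathbf 1[\text{it is all zeros}]\big)\in[-1,1].$$
Each of the two indicated events has probability
$$\nu=\binom{4m}{2m}4^{-2m}\ge\frac1{2\sqrt{2m}}\ge\frac1{2\sqrt\tau}.$$
Given that outer column $g$ is constantly $\sigma$, the mean of $H_g$ is $\nu\gamma_{g,\sigma}$. As a randomized function of the outer code, $H$ therefore has
$$|\operatorname{gap}(H)|\ge0.53\,\nu>\frac1{4\sqrt{\tau+1}}.$$

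For fixed inner codes, $H$ is a function of the screen's output. Deleting an outer row is an edge, since the switches form a clique. Lemma 4 and (5) give
$$|\operatorname{gap}(H)|\le2\pi(\tau+1)\Big(\frac\varepsilon{\sqrt G}+\delta\Big)<\frac1{10\sqrt{\tau+1}},$$
a contradiction.

**Part (c).** Take $\mathcal X=\{0,1,2,3,4\}$ on the line and $x=(1,\ \tau-\Delta-1,\ 0,\ 0,\ \tau)$. By accuracy, the value 0 is published with probability at least $0.9$.

Add $\Delta+1$ records at 3, then $\Delta+1$ at 2, then $\Delta+1$ at 1, and finally delete the record at 0. Each of these $J=3\Delta+4$ steps is an edge, and at the end 0 cannot be published. Hence $0.9\le J\delta e^{\varepsilon J}$.

By (5), $J\delta\le3(\tau+1)\delta\le0.14\,\delta^{1/3}$. So $J\ge\ln(1/\delta)/(3\varepsilon)$, which contradicts the bound on $\Delta$. $\square$

### Two consequences of the first construction

*Euclidean space.* Map each cube point $b$ to $(2b-\mathbf 1)/(2\sqrt m)$, and map probe $t$ to $(\sqrt3/2)e_t$. The squared distance between them is $1-(2b_t-1)\sqrt3/(2\sqrt m)$. The cube has diameter 1, and the probes are more than 1 apart. The same pairs are therefore within distance 1 as before. So at the exact radius, $c=1$, part (a) also holds in Euclidean space of dimension $400(\tau+1)^2$.

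*The factor $\sqrt m$ in row 1.* Let $m\ge225$ and $\delta\le\varepsilon/\sqrt m$, and set $\tau+1=\lfloor\sqrt m/(15\varepsilon)\rfloor$. Use the space of part (a) with this $m$. Declare cube points normal whenever they are present, and apply the $(k+\tau,1)$ rule to the probes. Every database then has at most $m$ anomalous values, and an isolated probe has outlyingness $k+\tau$. Lemma 4 bounds the gap by $4\pi/15<0.89$. Hence no SP screen publishes each such probe with probability $0.9$, and general models need a margin of $\Omega(\sqrt m/\varepsilon)$.

## 8 Conclusion

Up to a change in parameters, sensitive privacy consists of publishing the outliers once and applying differential privacy to the other records. For distance-based outliers the change is dimension-free. Publishing them in every metric space requires a factor of 2 in the radius, and the optimal margin changes order at factor 3.

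Our results are asymptotic, and the constants are too large for the thresholds used in the experiments of [1]. We have not determined the exact powers of $\log(1/\delta)$, the optimal margin for factors of 4 or more, or the best dimension-free factor in Euclidean space. Our lower bounds concern screens. They do not exclude a normal form whose first stage releases something other than the outliers.
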